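\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hopf}{\mathscr{H}}
\newcommand{\alg}{\mathscr{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sig}{\mathbf{Sig}}
\newcommand{\gvsig}{\mathbf{GVSig}}
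\newcommand{\geovsig}{\mathbf{gVSig}}
\newcommand{\vprod}{\mathbin{{\star}_{\nu}}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{Short Proofs for the Generalized Volterra Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give short proofs of the theorems of [Ali, Feng \& Tindel, arXiv:2611.31967, 2026] on the generalized and geometric Volterra signatures. The main one is a universal approximation theorem, which rests on injectivity and on a shuffle identity. We obtain injectivity from one Cauchy--Schwarz inequality: two distinct time-augmented paths with the same signature would produce a positive log-convex sequence with factorial decay. This needs neither a formula for the signature components nor a moment problem. The shuffle identity follows by sorting the integration variables, and so does the reduction to a classical signature for separable kernels. The same arguments extend universal approximation to singular kernels and to several lifts of one path, and extend the reduction from ladders to all forests.
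\end{abstract}

\maketitle

\section{Introduction}

In many models of finance, physics and biology, the response of a system depends on the whole past of its input. A standard way to describe this memory is a Volterra equation
\[
\bY_t=\mathbf{y}+\sum_{j=0}^d\int_0^t k(t,r)\,b_j(\bY_r)\,d\bX^j_r,\qquad \bX^0_r=r,
\]
in which the kernel \(k\) weights the past increments of the driver \(\bX\).

When \(k\equiv1\), the solution is described by the iterated integrals of Chen \cite{Chen} and Lyons \cite{Lyons}. Harang and Tindel \cite{HT} introduced their kernel-weighted analogues, and Bruned and Katsetsiadis \cite{BK} gave a version indexed by trees. Hager, Harang, Pelizzari and Tindel \cite{HHPT} studied the Volterra signature as a feature map. They proved that its linear functionals are universal for exponential kernels. The obstacle for other kernels is already visible in degree two. The product
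\[
\int_s^t k(\tau,r_1)\,d\bX^i_{r_1}\int_s^t k(\tau,r_2)\,d\bX^j_{r_2}
\]
carries the weight \(k(\tau,r_2)k(\tau,r_1)\) on \(\{r_1<r_2\}\), whereas the Volterra signature only provides \(k(\tau,r_2)k(r_2,r_1)\).

Both weights occur in the Taylor expansions of Feng and Zhang \cite{FZ}. Ali, Feng and Tindel \cite{AFT} record the weight and the order of integration by two separate trees. This leads to the generalized Volterra signature \(\gvsig\), and to its geometric part \(\geovsig\). Their main theorem is that linear functionals of \(\geovsig\) are universal \cite[Theorem 5.4]{AFT}. Its substance lies in a shuffle identity \cite[Theorem 4.5]{AFT} and an injectivity statement \cite[Lemma 5.3]{AFT}. They also prove universality for \(\gvsig\) \cite[Theorem 5.2]{AFT} and a reduction to the classical signature \cite[Theorem 7.5]{AFT}. At about the same time, Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite[Proposition 2.18, Corollary 2.19]{CHPP} obtained a shuffle identity and a universality theorem in a different setting. They allow singular matrix-valued kernels, but their drivers are Lipschitz and their time coordinate is not weighted by the kernel.

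We prove all of these results of \cite{AFT} under the original hypotheses, and take only definitions from that paper. Apart from elementary integration theory, our only tool is the Stone--Weierstrass theorem, used in the last step of universal approximation. The proofs differ from the original ones in three ways.

\begin{itemize}
\item \emph{Injectivity and universal approximation.} The proof in \cite{AFT} follows the moment method of \cite[Lemma 2.6]{CGS} and \cite[Lemma 2.12]{AF}. It computes a family of components in closed form, reaches a moment problem through Young calculus and a change of time, and solves that problem by polynomial approximation. We replace these steps by the inequality \(\|u_m\|^2\le\|u_{m-1}\|\,\|u_{m+1}\|\) between successive time integrals (Lemma~\ref{lem:convex}). It treats both signatures at once.

\item \emph{The shuffle identity.} The proof in \cite{AFT} establishes closure of the product by induction, differentiates the two components, integrates by parts, and splits the two resulting domains. We split the domain once, at the start (Lemma~\ref{lem:sort}), and the other steps become unnecessary.

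\item \emph{Reduction to the classical signature.} The proof in \cite{AFT} combines binomial expansions with repeated use of the classical shuffle identity along a ladder. We view each kernel factor as an additional leaf and apply Lemma~\ref{lem:sort} again. This works for every forest.
\end{itemize}

Both lemmas have classical origins. Lemma~\ref{lem:sort} is the familiar argument for Ree's shuffle relations \cite{Ree}, in the form of Stanley's triangulation of an order polytope \cite{Stanley}. The reduction of trees to ladders for \(k\equiv1\) appears in \cite[Section 4.1]{Gub}, and a non-recursive Volterra shuffle product appears in \cite[Definition 2.6]{CHPP}. The statement of Lemma~\ref{lem:convex} is a form of uniqueness for the moment problem on an interval. Its proof combines the inequality \(\|u'\|^2\le\|u\|\,\|u''\|\) of \cite[Chapter VII]{HLP} with the standard argument that a quasinilpotent self-adjoint operator is zero. We know of no earlier use of this argument for signatures.

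\section{Preliminaries}

We recall the objects of \cite[Section 3]{AFT}. It is convenient to describe a differential tree by its partial order and a kernel tree by its parent map.

\subsection{Paths, orders and words}
Let \(\bX=(\bX^i)_{i\in\cA}\) be a continuous path of bounded variation on \([0,T]\), where \(\cA\) is a finite alphabet. Each \(d\bX^i\) is a finite signed measure, and its total variation \(|d\bX^i|\) has no atoms.

\begin{defn}[Decorated poset]
A decorated poset \((V,\prec,i)\) is a finite set \(V\) with a strict partial order \(\prec\) and a letter \(i_v\in\cA\) at each \(v\in V\). For \(0\le s\le t\le T\), set
\[
\bA^{\prec}_{st}:=\{r\in(s,t)^V:\ r_u<r_v\text{ if }u\prec v\},
\qquad
d\bX^V:=\bigotimes_{v\in V}d\bX^{i_v}_{r_v}.
\]
We write \(\Lin(\prec)\) for the set of total orders on \(V\) that extend \(\prec\).
\end{defn}

Reading the letters of a total order \(L\) from bottom to top gives a word \(\bw(L)\). The classical signature is defined by
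\begin{equation}\label{eq:sig}
\ip{\sig(\bX)_{st},\bw(L)}:=\int_{\bA^L_{st}}d\bX^V .
\end{equation}
Integrals indexed by \(V=\emptyset\) are equal to \(1\).

\subsection{The generalized Volterra signature}
A kernel is a real Borel function \(k(t,r)\) of \(0\le r<t\). The next definition specifies where it is evaluated.

\begin{defn}[Compatible Volterra forest]
A compatible Volterra forest \(\sigma=(V,\prec,i,\pi)\) consists of a decorated rooted forest \((V,\prec,i)\), ordered so that its roots are maximal, and a map \(\pi:V\to V\sqcup\{z\}\) such that
\begin{equation}\label{eq:compatible}
\pi(v)=z\quad\text{or}\quad v\prec\pi(v),\qquad v\in V.
\end{equation}
We call \((V,\prec)\) the differential forest. The map \(\pi\) is the parent map of the kernel tree, whose dummy root is \(z\). The degree of \(\sigma\) is \(|V|\), and \(\sigma\) is a \emph{ladder} if \(\prec\) is total.
\end{defn}

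Isomorphic forests are identified. Let \(\hopf_\nu\) be the real span of all forests and \(\cL_\nu\) the span of the ladders. Both contain the empty forest \(\mathbf 1\). The product \(\sigma^1\cdot\sigma^2\) is the disjoint union, with the two dummy roots identified.

\begin{defn}[Generalized and geometric Volterra signatures]
Let \(k\) be bounded, \(0\le s\le t\le T\) and \(\tau\ge t\). With the convention \(r_z:=\tau\), set
\begin{equation}\label{eq:gvsig}
\ip{\gvsig(\bX)^\tau_{st},\sigma}:=\int_{\bA^\prec_{st}}K_\sigma\,d\bX^V,
\qquad
K_\sigma(r):=\prod_{v\in V}k(r_{\pi(v)},r_v).
\end{equation}
The restriction of this linear form to \(\cL_\nu\) is denoted by \(\geovsig(\bX)^\tau_{st}\).
\end{defn}

For a disjoint union, the domain, the weight and the measure in \eqref{eq:gvsig} are all products. Fubini's theorem therefore gives
\begin{equation}\label{eq:mult}
\ip{\gvsig(\bX)^\tau_{st},\sigma^1\cdot\sigma^2}
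=\ip{\gvsig(\bX)^\tau_{st},\sigma^1}\ip{\gvsig(\bX)^\tau_{st},\sigma^2}.
\end{equation}
Our definition thus agrees with that of \cite{AFT}, which uses \eqref{eq:gvsig} for trees and \eqref{eq:mult} for forests.

\section{The shuffle identity for the geometric Volterra signature}

In this section we write each component of \(\gvsig\) as a sum of ladder components. The shuffle identity is the case of a forest made of two ladders.

\begin{defn}[Volterra shuffle product]
For a forest \(\sigma=(V,\prec,i,\pi)\) and ladders \(\sigma^1,\sigma^2\), set
\[
\Lambda\sigma:=\sum_{L\in\Lin(\prec)}(V,L,i,\pi),
\qquad
\sigma^1\vprod\sigma^2:=\Lambda(\sigma^1\cdot\sigma^2),
\]
and extend \(\vprod\) bilinearly.
\end{defn}

Enlarging the order preserves \eqref{eq:compatible}, so both sums lie in \(\cL_\nu\). The product is that of \cite[Definition 4.1]{AFT}. There too the kernel trees are glued at their dummy roots, and the recursion for the differential trees lists the linear extensions of two disjoint chains according to which of the two roots is on top.

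\begin{lem}[Sorting]\label{lem:sort}
Let \(\bX\) be continuous and of bounded variation, \((V,\prec,i)\) a decorated poset, and \(K\) a bounded Borel function on \(\bA^\prec_{st}\). Then
\[
\int_{\bA^\prec_{st}}K\,d\bX^V=\sum_{L\in\Lin(\prec)}\int_{\bA^L_{st}}K\,d\bX^V .
\]
\end{lem}

\begin{proof}
The measures \(|d\bX^i|\) have no atoms, so by Fubini's theorem the points with two equal coordinates form a \(|d\bX^V|\)-null set. Any other point of \(\bA^\prec_{st}\) lies in exactly one of the subsets \(\bA^L_{st}\), the one found by sorting its coordinates.
\end{proof}

\begin{thm}[Shuffle identity; {\cite[Theorem 4.5]{AFT}}]\label{thm:shuffle}
Let \(\bX\) be continuous and of bounded variation, let \(k\) be a bounded kernel, and let \(0\le s\le t\le T\) and \(\tau\ge t\). For all \(\sigma^1,\sigma^2\in\cL_\nu\),
\[
\ip{\geovsig(\bX)^\tau_{st},\sigma^1}\ip{\geovsig(\bX)^\tau_{st},\sigma^2}
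=\ip{\geovsig(\bX)^\tau_{st},\sigma^1\vprod\sigma^2}.
\]
Moreover, each component \(u\mapsto\ip{\geovsig(\bX)^\tau_{su},\sigma}\) is continuous and of bounded variation on \([s,t]\).
\end{thm}

\begin{proof}
The weight \(K_\sigma\) does not involve the order of \(\sigma\). Hence Lemma~\ref{lem:sort} gives
\[
\ip{\gvsig(\bX)^\tau_{st},\sigma}=\ip{\geovsig(\bX)^\tau_{st},\Lambda\sigma}
\]
for every forest \(\sigma\). For a product of two ladders, this and \eqref{eq:mult} give the identity.

For the last claim, let \(\sigma\) have degree \(n\ge1\) and let \(u\le u'\). Each point of \(\bA^\prec_{su'}\setminus\bA^\prec_{su}\) has a coordinate in \([u,u')\). The increment of the component is therefore at most \(n\|k\|_\infty^n\,\omega(T)^{n-1}(\omega(u')-\omega(u))\) in absolute value, where \(\omega(u):=\sum_i|d\bX^i|([0,u])\) is continuous and nondecreasing.
\end{proof}

\section{Uniqueness and Universal Approximation}

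We first prove a lemma on repeated time integrals. We then apply it to the generalized and the geometric signature simultaneously.

\subsection{Repeated time integrals}

\begin{lem}[Vanishing time integrals]\label{lem:convex}
Let \(a\in L^1([0,T])\) be positive almost everywhere. Let \(u_0:[0,T]\to\RR\) be continuous, and set \(u_{m+1}(t):=\int_0^tu_m(r)a(r)\,dr\). If \(u_m(T)=0\) for all \(m\ge1\), then \(u_0\equiv0\).
\end{lem}

\begin{proof}
Write \(\|u\|^2:=\int_0^Tu^2a\,dr\) and suppose that \(u_0\not\equiv0\). Since \(u_{m+1}'=au_m\) almost everywhere, all the norms \(\|u_m\|\) are positive. For \(m\ge1\), the product \(u_mu_{m+1}\) vanishes at \(0\) and at \(T\). Integrating its derivative and applying the Cauchy--Schwarz inequality, we get
\[
\|u_m\|^2=-\int_0^Tu_{m-1}u_{m+1}\,a\,dr\le\|u_{m-1}\|\,\|u_{m+1}\|.
\]
So the ratios \(\|u_{m+1}\|/\|u_m\|\) are nondecreasing, and \(\|u_m\|\ge q^m\|u_0\|\) with \(q:=\|u_1\|/\|u_0\|>0\). For large \(m\) this contradicts the bound
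\[
|u_m(t)|\le\frac{\sup|u_0|}{m!}\Big(\int_0^ta(r)\,dr\Big)^m,
\]
which follows from the definition of \(u_m\) by induction.
\end{proof}

\subsection{Injectivity and universal approximation for both signatures}
We work in the setting of \cite[Section 5]{AFT}. Fix \(\alpha\in(0,1)\) and \(\tau\ge T\), and assume that
\begin{equation}\label{eq:kernel}
a:=k(\tau,\cdot)\in C^1([0,T]),\qquad a>0\ \text{ on }[0,T].
\end{equation}
Paths \(\bX\in C^\alpha([0,T];\RR^d)\) start at \(0\). They are augmented to \(\widehat\bX_t=(t,\bX_t)\), and \(0\) is the time letter. The triple \((\bS(\bX)_t,\alg,\ast)\) stands for either
\[
\big(\gvsig(\widehat\bX)^\tau_{0t},\ \hopf_\nu,\ \cdot\,\big)
\qquad\text{or}\qquad
\big(\geovsig(\widehat\bX)^\tau_{0t},\ \cL_\nu,\ \vprod\big).
\]
Let \(\bullet_i\) be the tree with one vertex, decorated by \(i\). Let \(J\sigma\) be obtained from \(\sigma\) by adding a vertex above all the others, with letter \(0\) and kernel parent \(z\). Note that \(J\) maps ladders to ladders.

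For H\"older paths, \cite{AFT} does not construct the signature but assumes that it is given. We do the same, and spell out the properties that this assumption comprises there.
\begin{enumerate}
\item[(S1)] The form \(\bS(\bX)_T\) is a character: it sends \(\mathbf 1\) to \(1\) and is multiplicative for \(\ast\). This is part of the definitions \cite[Section 3.2 and Definition 4.4]{AFT}. For paths of bounded variation and bounded kernels, it was proved in \eqref{eq:mult} and Theorem~\ref{thm:shuffle}.

\item[(S2)] The components \(J^m\bullet_i\), which need no rough integration, keep the value \eqref{eq:gvsig}. That is, \(\ip{\bS(\bX)_T,J^m\bullet_i}=U^i_m(T)\), where
\[
U^i_0(t):=\int_0^ta\,d\bX^i=a(t)\bX^i_t-\int_0^ta'(r)\bX^i_r\,dr,
\qquad
U^i_{m+1}(t):=\int_0^tU^i_m\,a\,dr .
\]
These components are read in the same way in the proofs of \cite[Lemmas 5.1 and 5.3]{AFT}, where the integrals are called \(\Xi^\tau\).

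\item[(S3)] Let \(p=\lfloor1/\alpha\rfloor\). Each path has one prescribed lift \(\mathbf x=(\bS^p(\bX)_t)_{t\in[0,T]}\), the truncation of its signature at degree \(p\), and this lift determines the full signature. The set \(\cS^{(p)}\) of lifts carries a topology in which the maps \(\mathbf x\mapsto\ip{\bS(\bX)_T,\ell}\), \(\ell\in\alg\), are continuous.
\end{enumerate}

\begin{lem}[Injectivity; {\cite[Lemmas 5.1 and 5.3]{AFT}}]\label{lem:inj}
Assume \eqref{eq:kernel} and \textup{(S2)}. If \(\bS(\bX)_T=\bS(\bY)_T\), then \(\bX=\bY\).
\end{lem}

\begin{proof}
Fix \(1\le i\le d\), and put \(Z:=\bX^i-\bY^i\) and \(u_0(t):=\int_0^ta\,dZ\). By (S2), the time integrals of \(u_0\) satisfy
\[
u_m(T)=\ip{\bS(\bX)_T-\bS(\bY)_T,J^m\bullet_i}=0 .
\]
Lemma~\ref{lem:convex} gives \(u_0\equiv0\), that is, \(a(t)Z_t=\int_0^ta'Z\,dr\). Thus \(Z\) is \(C^1\), and differentiating gives \(aZ'=0\). Since \(Z_0=0\), we have \(Z\equiv0\).
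\end{proof}

We use the Stone--Weierstrass theorem in the following form \cite[Theorem 4.45]{Folland}: if \(\cH\) is compact, a subalgebra of \(C(\cH;\RR)\) that contains the constants and separates points is uniformly dense. (The separation forces \(\cH\) to be Hausdorff.)

\begin{thm}[Universal approximation; {\cite[Theorems 5.2 and 5.4]{AFT}}]\label{thm:uat}
Assume \eqref{eq:kernel} and \textup{(S1)--(S3)}. For every compact \(\cH\subset\cS^{(p)}\), every \(f\in C(\cH;\RR)\) and every \(\varepsilon>0\), some \(\ell\in\alg\) satisfies
\[
\sup_{\mathbf x\in\cH}\big|f(\mathbf x)-\ip{\bS(\bX)_T,\ell}\big|<\varepsilon .
\]
\end{thm}

\begin{proof}
By (S1) and (S3), the maps \(\mathbf x\mapsto\ip{\bS(\bX)_T,\ell}\) form a subalgebra of \(C(\cH;\RR)\) containing the constants. Distinct lifts come from distinct paths, so this algebra separates points by Lemma~\ref{lem:inj}. It is therefore dense.
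\end{proof}

\begin{rem}
The proof only needs polynomials in the numbers \(U^i_m(T)\), and these are continuous in \(\bX\) for the uniform norm. The approximation therefore also holds for continuous functions on any uniformly compact set of such paths. In that case the lifts need not depend continuously on the path, and one \(\ell\) serves every choice of lifts satisfying (S1) and (S2).
\end{rem}

\subsection{Singular kernels and several lifts}
The relation between \(J\) and time integration is not special to the trees in (S2). Whenever the integrals \eqref{eq:gvsig} converge absolutely, Fubini's theorem shows that \(\bS_t=\bS(\bX)_t\) satisfies
\begin{equation}\label{eq:time}
\ip{\bS_t,J\sigma}=\int_0^t\ip{\bS_r,\sigma}a(r)\,dr,\qquad \sigma\in\alg,\quad t\in[0,T].
\end{equation}
For signatures with this property, we can drop both the smoothness of \(a\) and the restriction to one lift per path. In particular, we can take \(a(r)=(T-r)^{-\gamma}\) with \(0<\gamma<1\). For the classical signature of a semimartingale, the whole lift is recovered from its terminal value in \cite[proof of Theorem 2.12]{CGS}.

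\begin{prop}[Recovery of the whole lift]
Let \(a\in L^1([0,T])\) be positive almost everywhere. Let \(\cH\) be a set of families \(\bS=(\bS_t)_{t\in[0,T]}\) of characters of \(\alg\) whose components are continuous in \(t\) and satisfy \eqref{eq:time}. Then \(\bS\mapsto\bS_T\) is injective on \(\cH\). If \(\cH\) is compact in a topology that makes the maps \(\bS\mapsto\ip{\bS_T,\ell}\), \(\ell\in\alg\), continuous, then these maps are dense in \(C(\cH;\RR)\).
\end{prop}

\begin{proof}
If \(\bS_T=\bS'_T\), Lemma~\ref{lem:convex} applies to \(u_m(t)=\ip{\bS_t-\bS'_t,J^m\sigma}\) for every \(\sigma\). Hence \(\bS=\bS'\). Density follows from the Stone--Weierstrass theorem as before.
\end{proof}

\section{Reduction to the classical signature of an extended path}

We finish with separable kernels, that is,
\begin{equation}\label{eq:separable}
k(t,r)=\frac{g(t)h(r)}{G},\qquad 0\le r<t\le T,\quad G\ne0 .
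\end{equation}
In \cite{AFT} the functions \(g\) and \(h\) are smooth. We only require the extended path \(\bar\bX:=(g,h,\bX^1,\dots,\bX^d)\) to be continuous and of bounded variation. Its first two coordinates carry the letters \(\mathbf 0\) and \(\bar{\mathbf 0}\). For ladders, the following result is \cite[Theorem 7.5]{AFT}.

\begin{thm}[Realization as a classical signature]
Assume \eqref{eq:separable}. Let \(\sigma\) be a compatible Volterra forest of degree \(n\ge1\) whose dummy root has \(m\) children, and let \(s\in[0,T)\). There is a linear combination \(\bP_\sigma(s)\) of words of lengths between \(n\) and \(3n-m\), determined by \(\sigma\), \(g(s)\) and \(h(s)\), such that
\[
\ip{\gvsig(\bX)^\tau_{st},\sigma}=\frac{g(\tau)^m}{G^n}\ip{\sig(\bar\bX)_{st},\bP_\sigma(s)},
\qquad s<t\le\tau\le T .
\]
In particular, all components of degree at most \(N\) can be computed from the kernel and the first \(3N-1\) levels of \(\sig(\bar\bX)_{st}\).
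\end{thm}

\begin{proof}
The product \(G^nK_\sigma\) has \(2n\) factors, of which \(m\) are the factors \(g(\tau)\) from the dummy root. Index the other \(2n-m\) by a set \(E\). The factor \(e\in E\) is \(g\) or \(h\) evaluated at the time of a vertex \(v(e)\in V\). With the corresponding letter \(i_e\in\{\mathbf 0,\bar{\mathbf 0}\}\), we have
\[
K_\sigma(r)=\frac{g(\tau)^m}{G^n}\prod_{e\in E}\Big(\bar\bX^{i_e}_s+\int_s^{r_{v(e)}}d\bar\bX^{i_e}_{r_e}\Big).
\]
For \(F\subset E\), attach each \(e\in F\) to \(v(e)\) as a new leaf of the differential forest, and let \(\prec_F\) be the resulting order on \(V\sqcup F\). Expanding the product and integrating over \(\bA^\prec_{st}\) gives
\[
\ip{\gvsig(\bX)^\tau_{st},\sigma}
=\frac{g(\tau)^m}{G^n}\sum_{F\subset E}\Big(\prod_{e\in E\setminus F}\bar\bX^{i_e}_s\Big)\int_{\bA^{\prec_F}_{st}}d\bar\bX^{V\sqcup F}.
\]
By Lemma~\ref{lem:sort} with \(K\equiv1\) and by \eqref{eq:sig}, the identity holds with
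\[
\bP_\sigma(s):=\sum_{F\subset E}\Big(\prod_{e\in E\setminus F}\bar\bX^{i_e}_s\Big)\sum_{L\in\Lin(\prec_F)}\bw(L).
\]
These words have length \(n+|F|\), which lies between \(n\) and \(3n-m\). Finally \(m\ge1\), because \eqref{eq:compatible} forces \(\pi(v)=z\) at a maximal vertex \(v\).
\end{proof}

\begin{example}
Let \(\sigma\) be the ladder with word \(ij\) in which both vertices have kernel parent \(z\), and suppose that \(h(s)=0\). Only \(F=E\) contributes, and it adds one leaf \(\bar{\mathbf 0}\) to each vertex. There are three linear extensions, and
\[
\bP_\sigma(s)=2\,\bar{\mathbf 0}\,\bar{\mathbf 0}\,i\,j+\bar{\mathbf 0}\,i\,\bar{\mathbf 0}\,j .
\]
\end{example}

\end{document}
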